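# Implicit Gradient Alignment over Long Epochs: The Optimal Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

In expectation, an epoch of SGD over $K$ mini-batches with step size $\alpha$ follows gradient descent on the loss plus a gradient-variance penalty. The penalty moves the parameters by order $\alpha^2K$, while the known remainder has order $\alpha^3K^3$. The description is therefore guaranteed only when $\alpha K^2\ll1$. We determine the optimal remainder. For smooth losses on $\mathbb R^d$, we construct a time-symmetric sampling of the mini-batches with remainder $O(\alpha^3K\min\{K,d\})$. No sampling does better, even if the penalized loss is replaced by any other surrogate that respects the symmetries of the data. Uniform shuffling has worst-case remainder $\Theta(\alpha^3K^2)$. The upper bounds extend to many epochs and are uniform in time for strongly convex losses. When the loss is smooth enough in the data, one sampling, computed from the data points alone, gives remainder $O(\alpha^3K)$ for models of any dimension.

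## 1 Introduction

We consider an objective $f=\frac1K\sum_{i=1}^Kf_i$ on $\mathbb R^d$, where $f_i$ is the loss on the $i$-th mini-batch. The disagreement between mini-batches is measured by
$$r(x)=\frac1{2K}\sum_{i=1}^K\|\nabla f_i(x)-\nabla f(x)\|^2 .$$
Theorem 1 of Dandi, Barba and Jaggi (2022) compares one pass of stochastic gradient descent (SGD) with $K$ steps of gradient descent (GD) on $f$. If every order of the mini-batches is as likely as its reverse, then
$$\mathbb E[x_{SGD}-x_{GD}]=-\frac{K\alpha^2}{2}\nabla r(x_0)+O(\alpha^3).\tag{1}$$
To this accuracy, SGD follows GD on the surrogate $\hat f=f+\frac\alpha2r$. Their algorithm GradAlign produces the same effect while processing all mini-batches in parallel.

The constant in (1) depends on $K$. The Taylor expansion behind it has remainder $O(\alpha^3K^3)$ (Smith et al. 2021), which exceeds the regularization term once $\alpha K^2\gtrsim1$. As the dataset grows, the result thus applies to ever smaller step sizes. We ask how much of this restriction is necessary. The table gives the answer for one epoch.

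| Sampling | Worst-case distance from the mean of SGD to GD on $\hat f$ | Needed for this to be $\ll\alpha^2K$ |
|---|---|---|
| Arbitrary time-symmetric | $\Omega(\alpha^3K^3)$ | $\alpha K^2\ll1$ |
| Uniform shuffling | $\Theta(\alpha^3K^2)$ | $\alpha K\ll1$ |
| Best possible | $\Theta(\alpha^3K\min\{K,d\})$ | $\alpha\min\{K,d\}\ll1$ |

The optimal sampling places the mini-batches on a circle in a balanced order, then starts at a random position and moves in a random direction. In fixed dimension it makes the admissible step size independent of $K$. Our contributions are the following.

1. We bound the remainder in (1), over any number of epochs, by the squared discrepancy of the sampling (Theorem 1). This gives the sharp rate for uniform shuffling under Lipschitz Hessians (Corollary 1).
2. Our main result is a time-symmetric sampling with remainder $O(\alpha^3K\min\{K,d\})$, assuming Lipschitz third derivatives (Theorem 2). GradAlign matches its expected test loss to the same accuracy.
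3. For losses that are smooth in the data, we remove the dependence on $d$ with a sampling that does not depend on the model (Theorem 3).
4. We prove a lower bound matching Theorem 2 for every sampling and every symmetric surrogate (Theorem 4).

## 2 Related Work

The alignment of gradients by sequential updates was observed by Nichol, Achiam and Schulman (2018). Smith et al. (2021) derived the variance penalty by backward error analysis. Dandi, Barba and Jaggi (2022) extended it to time-symmetric samplings and replaced gradient flow by GD. These two expansions are the results we improve.

Later analyses concern uniform shuffling. Beneventano (2023) allows $\alpha K\|\nabla^2f\|$ to be large while $\alpha K\|\nabla f\|$ stays small, and finds a Hessian-weighted regularizer in place of $r$. Liu (2026) organizes the terms of all orders for quadratic losses. Closest to our Corollary 1 is Li (2026), who uses centered prefix sums to bound the curvature part of the mean epoch by $O(\alpha^3K^2)$ when $\alpha K$ is small. Li also remarks that smaller prefix sums would reduce this part. That work concerns convergence rates, and it bounds the term of order $\alpha^2K$ in norm without identifying it.

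Balanced orders have been used to accelerate optimization (Lu, Guo and De Sa 2022; Cha, Lee and Yun 2023). Reversed orders have been used to cancel order-dependent terms (Rajput, Lee and Papailiopoulos 2022; Shaw and Whalley 2025; Nguyen, Phan and Kalagnanam 2026). We combine balancing and reversal with a random rotation in order to control the implicit regularizer.

Several of our tools come from earlier work. Shifting a reference point by a prefix sum of gradients appears in Mishchenko, Khaled and Richtárik (2020). The conversion of signs into an order is due to Chobanyan (1994) and was made algorithmic by Harvey and Samadi (2014). The signs are those of Kulkarni, Reis and Rothvoss (2024). The idea of exhibiting a non-gradient drift of SGD on a screw-shaped landscape comes from Tenka (2020).

## 3 Setup

We condition on the multiset of $K\ge2$ mini-batches and give repeated ones distinct labels. A *sampling* is a random sequence $a_0,\dots,a_{N-1}$, with $N$ a multiple of $K$, in which each epoch is a permutation of $\{1,\dots,K\}$. It is

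- *time-symmetric* if the reversed sequence has the same law;
- *pair-symmetric* if $(a_j,a_k)$ and $(a_k,a_j)$ have the same law for all $j,k$.

Under pair symmetry all $a_k$ have the same law, which must be uniform. Uniform shuffling, with fresh or reused permutations, has both symmetries.

SGD and GD start at $x_0=y_0$ and follow
$$x_{k+1}=x_k-\alpha\nabla f_{a_k}(x_k),\qquad y_{k+1}=y_k-\alpha\nabla f(y_k).$$
We let $z_k$ denote the iterates, started at $x_0$, of either GD on $\hat f$ with step size $\alpha$ or GradAlign with displacement $\alpha/2$. The latter is
$$z_{k+1}=z_k-\frac\alpha K\sum_{i}\nabla f_i\Big(z_k+\tfrac\alpha2\big(\nabla f_i(z_k)-\nabla f(z_k)\big)\Big).$$
All upper bounds hold for both choices.

Norms are Euclidean or operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We use two assumptions, the second only where stated.

**(A1)** For each $i$, $\|\nabla f_i(x_0)\|\le L$, and both $\nabla f_i$ and $\nabla^2f_i$ are $L$-Lipschitz.

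**(A2)** For each $i$, $\nabla^3f_i$ exists and is $L$-Lipschitz.

Let $\alpha L\le\frac12$. Choose $0<q\le1+\alpha L$ such that every map $\Phi_i(x)=x-\alpha\nabla f_i(x)$ is $\min\{q,q^2\}$-Lipschitz. Define weights and an *effective horizon* by
$$w_k=q^{N-1-k},\qquad \tau=\alpha\sum_{k<N}w_k .$$
The standard choices are as follows.

| Losses $f_i$ | $q$ | $\tau$ |
|---|---|---|
| Arbitrary | $1+\alpha L$ | $\le(e^{\alpha NL}-1)/L$ |
| Convex | $1$ | $\alpha N$ |
| $\mu$-strongly convex | $1-\alpha\mu/2$ | $\le2/\mu$ |

In all upper bounds we assume (A1), $\tau\le\bar\tau$ and $\alpha\le\alpha_0$. The constants $\alpha_0>0$ and $C$, including those in $O(\cdot)$, **depend only on $L$ and $\bar\tau$**. They do not depend on $K$, $N$ or $d$. For one epoch with $\alpha K\le1$, we can take $\tau\le e^L\alpha K$.

## 4 Analysis and Proposed Algorithm

Over a long run, the contribution of the regularizer at one step is transported by all later steps. Let
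$$J_k=(I-\alpha\nabla^2f(y_{N-1}))\cdots(I-\alpha\nabla^2f(y_k)),\qquad J_N=I .$$
Define the accumulated regularization $A$ and the remainder $R$ by
$$A=-\frac{\alpha^2}2\sum_{k<N}J_{k+1}\nabla r(y_k),\qquad R=\mathbb E[x_N-y_N]-A .$$

**Lemma 1.** *We have $\|z_N-y_N\|\le C\alpha\tau$ and $\|z_N-y_N-A\|\le C\alpha^2\tau$.*

Thus $\|\mathbb Ex_N-z_N\|\le\|R\|+C\alpha^2\tau$, and it remains to bound $R$. All proofs are in the Appendix.

### 4.1 SGD over N Sequential Steps

Fix a unit vector $\theta$ and put $\theta_k=J_k^\top\theta$. Along the GD trajectory, define
$$g_i^k=\nabla f_i(y_k)-\nabla f(y_k),\qquad H_i^k=\nabla^2f_i(y_k)-\nabla^2f(y_k),\qquad h_i^k=H_i^k\theta_{k+1}.$$
In this notation $\nabla r(y_k)=\frac1K\sum_iH_i^kg_i^k$. Write $g^k=(g_1^k,\dots,g_K^k)$, and similarly $h^k$. Let $\mathcal U_\theta$ consist of the tuples
$$g^k,\qquad\frac{g^{k+1}-g^k}{\alpha},\qquad\frac{h^k}{w_k},\qquad\frac{h^{k+1}-h^k}{\alpha w_k},\tag{2}$$
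with all superscripts in $\{0,\dots,N-1\}$. Each tuple is deterministic and consists of $K$ vectors in $\mathbb R^d$ with sum zero. The *discrepancy* of a sampling is
$$D_\theta=\max_{u\in\mathcal U_\theta}\ \max_{m\le N}\Big\|\sum_{j<m}u_{a_j}\Big\|_{L^2}.$$

**Theorem 1.** *For every pair-symmetric sampling and every unit vector $\theta$,*
$$|\langle\theta,R\rangle|\le C\alpha^2\tau D_\theta^2,\qquad\|x_N-y_N\|_{L^2}\le C\alpha\tau D_\theta .$$

**Corollary 1.** *Under uniform shuffling, $D_\theta^2\le CK$ for every $\theta$. Hence $\|R\|$ and $\|\mathbb Ex_N-z_N\|$ are at most $C\alpha^2\tau K$.*

For one epoch with $\alpha K\le1$, we have $J_{k+1}\nabla r(y_k)=\nabla r(x_0)+O(\alpha K)$. Corollary 1 then gives (1) with the dimension-free remainder $O(\alpha^3K^2)$. Freezing $\nabla r$ at $x_0$ already costs this much, so the finer results below compare SGD with $z_N$.

### 4.2 Gradient Alignment under Balanced Sampling

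To reduce the discrepancy we use the following published result.

**Signing theorem** (Kulkarni, Reis and Rothvoss 2024, Theorem 1). *For any vectors $v_1,\dots,v_K$ of norm at most $1$ in a Euclidean space, there are random signs $\varepsilon_j\in\{\pm1\}$ such that, for every $k$ and every unit vector $\omega$,*
$$\mathbb E\exp\Big(\tfrac1{100}\Big\langle\omega,\sum_{j\le k}\varepsilon_jv_j\Big\rangle^2\Big)\le2 .$$

> **Algorithm 1: Balanced cyclic sampling**
>
> *Input:* features $\psi_1,\dots,\psi_K$ in a Hilbert space, with $\|\psi_i\|\le1$ and $\sum_i\psi_i=0$.
>
> 1. List the labels in any order.
> 2. Repeat $\lceil\log_2K\rceil$ times:
>    - Draw signs for the features, in their current order, by the signing theorem.
>    - List the labels with sign $+$ in order, followed by those with sign $-$ in reverse order.
> 3. Place the list on a circle. Choose a starting position and a direction uniformly and independently.
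> 4. Read $a_0,\dots,a_{N-1}$ by walking around the circle.

**Lemma 2.** *The output of Algorithm 1 is time-symmetric and pair-symmetric. For every $m$ and every vector $\omega$,*
$$\Big\|\Big\langle\omega,\sum_{j<m}\psi_{a_j}\Big\rangle\Big\|_{L^2}\le22\|\omega\| .$$

Two further steps lead to the main result. First, the number of tuples in (2) grows with $N$, but they have bounded total variation in $k$, so bounded features encode all of them. Second, balancing whole Hessians would cost extra powers of $d$. We balance only the vectors $h_i^k$ for one direction $\theta$, and use convexity to pass to all directions.

**Theorem 2.** *Assume also (A2). There is a time-symmetric and pair-symmetric sampling such that*
$$\|\mathbb Ex_N-z_N\|\le C\alpha^2\tau\min\{K,d\},\qquad\mathbb E\|x_N-z_N\|^2\le C\alpha^2\tau^2\min\{K,d\}.$$
*In particular, for one epoch with $\alpha K\le1$, the first bound is $C\alpha^3K\min\{K,d\}$.*

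The regularization $A$ has scale $\alpha\tau$. The error is smaller than this scale by a factor $O(\alpha d)$, however long the epoch is. For strongly convex losses the error is $O(\alpha^2d)$ for all $K$ and $N$, with no restriction on $\alpha K$.

**Test loss.** Let $G$ have an $L$-Lipschitz gradient, with $\|\nabla G(x_0)\|\le L$. Expanding $G$ at $z_N$ and using both bounds of Theorem 2 gives
$$|\mathbb EG(x_N)-G(z_N)|\le C\alpha^2\tau\min\{K,d\}.$$
So the parallel algorithm GradAlign reproduces the expected held-out loss of this sequential method with error $O(\alpha^2d)$, uniformly in $K$.

### 4.3 Samplings That Depend Only on the Data

The sampling of Theorem 2 depends on the GD trajectory. This dependence disappears when the losses have a common expansion.

**Theorem 3.** *Suppose that, on an open ball containing $y_0,\dots,y_N$,*
$$\nabla f_i-\nabla f=\sum_{l\ge1}c_{il}\nabla\phi_l,\qquad|c_{il}|\le1,\qquad\sum_ic_{il}=0 .$$
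*Suppose that on this ball $\|\nabla\phi_l\|$, $\|\nabla^2\phi_l\|$ and the Lipschitz constant of $\nabla^2\phi_l$ are at most $\lambda_l>0$, and that $\Lambda=(\sum_l\lambda_l^{2/3})^{3/2}<\infty$. Then Algorithm 1 with features $\psi_i=(c_{il}(\lambda_l/\Lambda)^{1/3})_l$ gives*
$$\|\mathbb Ex_N-z_N\|\le C\alpha^2\tau(1+\Lambda^2),\qquad\mathbb E\|x_N-z_N\|^2\le C\alpha^2\tau^2(1+\Lambda^2).$$

For example, let $f_i$ be the average of a loss $\mathcal L(x,\zeta)$ over a batch of data points $\zeta\in[0,1]^p$. Suppose that $\partial_\zeta^\beta\nabla_x^j\mathcal L$ is continuous and has norm at most $B$ for $\zeta\in[-1,2]^p$, $1\le j\le3$ and $|\beta|\le s$, where $s>3p/2$ is an integer.

Multiply $\mathcal L$ by a smooth cutoff in $\zeta$ and expand it in a Fourier series. This gives the required expansion with $\lambda_l=C_{p,s}B(1+|l|)^{-s}$ at frequency $l\in\mathbb Z^p$, so $\Lambda\le C'_{p,s}B$. The $c_{il}$ are halved, centered batch averages of sines and cosines. The same sampling therefore serves every such model, in any dimension, for every initialization and every admissible step size.

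### 4.4 Optimality

A different surrogate might conceivably describe SGD more accurately than $\hat f$. Call a differentiable function $F$ a *symmetric surrogate* if $F\circ Q=F$ for every isometry $Q$ of $\mathbb R^d$ such that $(f_i\circ Q)_i$ is a rearrangement of $(f_i)_i$. The function $F$ may depend on $\alpha$, on $K$ and on the sampling. This class contains $\hat f$ and every higher-order correction formed by contracting derivatives of the $f_i$ and summing over labels.

**Theorem 4.** *Let $d\ge3$, $N=K\ge2$ and $\alpha K\le1/40$. For each statement below, there are bounded losses satisfying (A1) and (A2), with an absolute constant $L$, on which it holds for every symmetric surrogate $F$. Here $z_K^F$ is the result of $K$ steps of GD on $F$ from $x_0$.*

*(a) For every sampling, $\|\mathbb Ex_K-z_K^F\|\ge\frac1{400}\alpha^3K\min\{K,d\}$.*

*(b) For uniform shuffling, $\|\mathbb Ex_K-z_K^F\|\ge\frac1{400}\alpha^3K^2$.*

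*(c) For some time-symmetric sampling, $\|\mathbb Ex_K-z_K^F\|\ge\frac1{400}\alpha^3K^3$.*

Parts (a) and (b) match Theorem 2 and Corollary 1 up to constants. When $\alpha K$ is a fixed constant, (b) shows that the remainder under uniform shuffling can have the same order $\alpha^2K$ as the regularization. Part (c) shows that time symmetry alone cannot give a better rate than $\alpha^3K^3$.

## 5 Future Work

We do not know whether Theorem 2 holds without (A2). It is also open whether its sampling can be computed online from gradients that SGD has already evaluated. Extensions to momentum and to federated methods with several local steps are further directions.

## A Appendix

### A.1 Regularity along the GD Trajectory

The Lipschitz constant of $\Phi_i$ is at least $1-\alpha L$, so $|q-1|\le\alpha L\le\frac12$. For $k\le N$ we also have $q^k=1+(q-1)\sum_{j<k}q^j\le1+L\tau$. The GD map is the average of the $\Phi_i$, so it is $\min\{q,q^2\}$-Lipschitz too. Therefore
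$$\|y_{k+1}-y_k\|=\alpha\|\nabla f(y_k)\|\le\alpha Lq^k,\qquad\|y_k-x_0\|\le L\tau,\qquad\|J_{k+1}\|\le\min\{w_k,w_k^2\}.\tag{3}$$
Put $\ell_k=\alpha(q^k+w_k)$, so that $\sum_{k<N}\ell_k=2\tau$.

**Lemma 3.** *Every entry of every tuple in $\mathcal U_\theta$ has norm at most $C$. Under (A2), each of the four sequences $(u^k)_k$ in (2) also satisfies $\|u_i^{k+1}-u_i^k\|\le C\ell_k$.*

*Proof.* Let $\eta_k=\theta_{k+1}/w_k$. By (3), $\|\eta_k\|\le\min\{1,w_k\}$. The identity
$$\eta_k=q^{-1}(I-\alpha\nabla^2f(y_{k+1}))\eta_{k+1}$$
gives $\|\eta_{k+1}-\eta_k\|\le C\alpha w_k$.

Write $\tilde f_i=f_i-f$ and $y_{k,t}=(1-t)y_k+ty_{k+1}$. Then
$$\frac{g_i^{k+1}-g_i^k}\alpha=-\int_0^1\nabla^2\tilde f_i(y_{k,t})\,\nabla f(y_k)\,dt,\qquad\frac{h_i^k}{w_k}=H_i^k\eta_k,$$
$$\frac{h_i^{k+1}-h_i^k}{\alpha w_k}=\frac1q\Big(\frac{H_i^{k+1}-H_i^k}\alpha+H_i^k\nabla^2f(y_{k+1})\Big)\eta_{k+1}.$$
By (A1) and (3), these vectors and $g_i^k$ have norm at most $C$.

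Under (A2) we also have
$$\frac{H_i^{k+1}-H_i^k}\alpha=-\int_0^1\nabla^3\tilde f_i(y_{k,t})[\nabla f(y_k)]\,dt .$$
Since $\|y_{k+1,t}-y_{k,t}\|\le C\alpha q^k$, the vector $g_i^k$ and every factor in these formulas is bounded by $C$ and changes by at most $C\ell_k$ from $k$ to $k+1$. Sums, products and integrals over $t$ preserve both properties. ∎

### A.2 Main Proofs

#### Lemma 1: GD on the Surrogate and GradAlign

On the ball of radius $L\tau+1$ about $x_0$, the vectors $\nabla f_i-\nabla f$ have norm at most $C$. Hence
$$\nabla r=\frac1K\sum_i(\nabla^2f_i-\nabla^2f)(\nabla f_i-\nabla f)=\frac1K\sum_i\nabla^2f_i\,(\nabla f_i-\nabla f)$$
is bounded by $C$ and $C$-Lipschitz there. While $z_k$ is in this ball, both iterations satisfy
$$z_{k+1}=z_k-\alpha\nabla f(z_k)-\tfrac{\alpha^2}2\nabla r(z_k)+O(\alpha^3).$$
For GD on $\hat f$ this is exact. For GradAlign it follows from Taylor's theorem.

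Thus $\|z_{k+1}-y_{k+1}\|\le q\|z_k-y_k\|+C\alpha^2$ as long as $\|z_k-y_k\|\le1$. For small enough $\alpha_0$, induction gives $\|z_k-y_k\|\le C\alpha\tau\le1$ for all $k\le N$. Expanding at $y_k$ now yields
$$z_{k+1}-y_{k+1}=(I-\alpha\nabla^2f(y_k))(z_k-y_k)-\tfrac{\alpha^2}2\nabla r(y_k)+O(\alpha^3).$$
Solving this recursion gives $z_N-y_N=A+O(\alpha^3\sum_kw_k)=A+O(\alpha^2\tau)$. ∎

#### Theorem 1: SGD over N Sequential Steps

Write $D=D_\theta$ and $e_k=x_k-y_k$. Define
$$S_m^k=\sum_{j<m}g_{a_j}^k,\qquad M_m^k=\sum_{j<m}h_{a_j}^k .$$
Both vanish for $m=0$ and $m=N$. By the definition of $D$,
$$\begin{aligned}
\|S_m^k\|_{L^2}&\le D,&\|S_m^{k+1}-S_m^k\|_{L^2}&\le\alpha D,\\
\|M_m^k\|_{L^2}&\le w_kD,&\|M_m^{k+1}-M_m^k\|_{L^2}&\le\alpha w_kD.
\end{aligned}\tag{4}$$

*Step 1: removing the fast oscillation.* Let $p_k=e_k+\alpha S_k^k$, so that $p_0=0$ and $p_N=e_N$. The update rules give
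$$p_{k+1}=p_k-\alpha\big[\nabla f_{a_k}(x_k)-\nabla f_{a_k}(y_k)\big]+\alpha\big(S_{k+1}^{k+1}-S_{k+1}^k\big).\tag{5}$$
Put $\tilde y_k=y_k-\alpha S_k^k$, so that $x_k-\tilde y_k=p_k$. The first two terms on the right of (5) add up to
$$\Phi_{a_k}(x_k)-\Phi_{a_k}(\tilde y_k)-\alpha\big[\nabla f_{a_k}(\tilde y_k)-\nabla f_{a_k}(y_k)\big].$$
By (4), $\|p_{k+1}\|_{L^2}\le q\|p_k\|_{L^2}+(L+1)\alpha^2D$. Summing this recursion, and then using (4) and (5), we obtain
$$\|p_k\|_{L^2}\le(L+1)\alpha\tau D,\qquad\|e_k\|_{L^2}\le C\alpha D,\qquad\|p_{k+1}-p_k\|_{L^2}\le C\alpha^2D.\tag{6}$$
The first bound at $k=N$ is the second claim of the theorem.

*Step 2: linearizing.* Taylor's theorem gives
$$e_{k+1}=(I-\alpha\nabla^2f(y_k))e_k-\alpha\big(g_{a_k}^k+H_{a_k}^ke_k+\rho_k\big),\qquad\|\rho_k\|\le\tfrac L2\|e_k\|^2 .$$
Hence $e_N=-\alpha\sum_kJ_{k+1}(g_{a_k}^k+H_{a_k}^ke_k+\rho_k)$. Since $a_k$ is uniform, $\mathbb Eg_{a_k}^k=0$. By (3) and (6), the terms $\rho_k$ contribute $O(\alpha^2\tau D^2)$ in expectation. Substituting $e_k=p_k-\alpha S_k^k$, we get
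$$\mathbb E\langle\theta,e_N\rangle=-\alpha\sum_k\mathbb E\langle h_{a_k}^k,p_k\rangle+\alpha^2\sum_k\mathbb E\langle h_{a_k}^k,S_k^k\rangle+O(\alpha^2\tau D^2).\tag{7}$$
We treat both sums by summation by parts. If numbers $\Gamma_m^k$ satisfy $\Gamma_0^k=\Gamma_N^k=0$, then
$$\sum_{k=0}^{N-1}(\Gamma_{k+1}^k-\Gamma_k^k)=-\sum_{k=1}^{N-1}(\Gamma_k^k-\Gamma_k^{k-1}).\tag{8}$$

*Step 3: the first sum is negligible.* Take $\Gamma_m^k=\mathbb E\langle M_m^k,p_k\rangle$. The left side of (8) is the first sum in (7). On the right side,
$$\Gamma_k^k-\Gamma_k^{k-1}=\mathbb E\langle M_k^k-M_k^{k-1},p_k\rangle+\mathbb E\langle M_k^{k-1},p_k-p_{k-1}\rangle .$$
By Cauchy–Schwarz, (4) and (6), this has absolute value at most $C\alpha^2w_{k-1}D^2$. The first term of (7) is therefore $O(\alpha^2\tau D^2)$.

*Step 4: the second sum gives the regularizer.* Now take $\Gamma_m^k=\mathbb E\langle M_m^k,S_m^k\rangle$. Then
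$$\Gamma_{k+1}^k-\Gamma_k^k=\mathbb E\langle h_{a_k}^k,S_k^k\rangle+\mathbb E\langle M_k^k,g_{a_k}^k\rangle+\mathbb E\langle h_{a_k}^k,g_{a_k}^k\rangle .$$
Pair symmetry gives $\mathbb E\langle h_{a_k}^k,g_{a_j}^k\rangle=\mathbb E\langle h_{a_j}^k,g_{a_k}^k\rangle$ for each $j<k$, so the first two terms are equal. The third is $\langle\theta_{k+1},\nabla r(y_k)\rangle$, because $a_k$ is uniform and $H_i^k$ is symmetric.

By (4), $|\Gamma_k^k-\Gamma_k^{k-1}|\le2\alpha w_{k-1}D^2$. Thus (8) yields
$$\Big|\sum_k\mathbb E\langle h_{a_k}^k,S_k^k\rangle+\frac12\sum_k\langle\theta_{k+1},\nabla r(y_k)\rangle\Big|\le\tau D^2 .$$
Inserting this into (7) gives $\mathbb E\langle\theta,e_N\rangle=\langle\theta,A\rangle+O(\alpha^2\tau D^2)$. ∎

#### Corollary 1: Uniform Shuffling

Complete epochs contribute zero to every prefix sum. For a tuple $u$ with sum zero and $0\le m\le K$, a uniform permutation satisfies
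$$\mathbb E\Big\|\sum_{j<m}u_{a_j}\Big\|^2=\frac{m(K-m)}{K-1}\cdot\frac1K\sum_i\|u_i\|^2 .\tag{9}$$
Lemma 3 then gives $D_\theta^2\le CK$ for every $\theta$. The remaining claims follow from Theorem 1 and Lemma 1. ∎

#### Lemma 2: Balanced Cyclic Sampling

Call a sampling *dihedral* if $a_k=\sigma(k\bmod K)$ for a random bijection $\sigma$ whose law is invariant under every substitution $l\mapsto\xi\pm l$ of $\mathbb Z/K\mathbb Z$. The output of Algorithm 1 is dihedral. Every dihedral sampling is pair-symmetric, by the substitution $l\mapsto j+k-l$. It is also time-symmetric, by $l\mapsto N-1-l$.

The features span a finite-dimensional space, so the signing theorem applies. Fix a unit vector $\omega$ and consider one repetition of step 2. Let $P_k$ and $E_k$ be the unsigned and signed sums of the first $k$ features in the current list. Since $e^t\ge1+t$, the signing theorem gives $\mathbb E\langle\omega,E_k\rangle^2\le100$, conditionally on that list.

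If $\varepsilon_k=1$, then $(P_k+E_k)/2$ is the sum of the prefix of the new list that ends at the old $k$-th item. If $\varepsilon_k=-1$, then $(P_k-E_k)/2$ is the sum of the suffix of the new list that begins at that item. This is the negative of the complementary prefix sum. Every prefix of length $1,\dots,K-1$ arises in one of these ways, and the full sum is zero. So the new prefix sums $P'_k$ satisfy
$$\sum_{k=1}^K\langle\omega,P'_k\rangle^2\le\frac14\sum_{k=1}^K\langle\omega,P_k+\varepsilon_kE_k\rangle^2 .$$

Let $\kappa=(\frac1K\sum_k\mathbb E\langle\omega,P_k\rangle^2)^{1/2}$, and let $\kappa'$ be the same quantity for the new list. Minkowski's inequality gives $\kappa'\le(\kappa+10)/2$. Initially $\kappa\le K$, so $\kappa\le11$ at the end of step 2.

After step 3, the sum $\sum_{j<m}\psi_{a_j}$ is a sum over an arc of the circle. It equals $P_{\xi+m}-P_\xi$, with indices modulo $K$, where $\xi$ is uniform and independent of the list. The inner product of each term with $\omega$ has $L^2$ norm at most $11$. ∎

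#### Theorem 2: The Optimal Sampling

If $K\le d$, uniform shuffling suffices, by Corollary 1, Theorem 1 and Lemma 1. Suppose that $d<K$.

*Step 1: one direction.* Fix a unit vector $\theta$. For each of the four sequences $(u^k)_k$ in (2), form the vector
$$\Big(u_i^0,\ \frac{u_i^1-u_i^0}{\sqrt{\ell_0}},\ \frac{u_i^2-u_i^1}{\sqrt{\ell_1}},\ \dots\Big).$$
Let $\psi_i$ be the concatenation of these four vectors. Then $\sum_i\psi_i=0$, and Lemma 3 gives $\|\psi_i\|^2\le C+C\sum_k\ell_k\le C$.

By telescoping, each coordinate of $u_i^k$ equals $\langle\omega,\psi_i\rangle$ for a vector $\omega$ that does not depend on $i$ and satisfies $\|\omega\|^2=1+\sum_{j<k}\ell_j\le1+2\tau$.

Run Algorithm 1 on the $\psi_i$, divided by a common bound on their norms. By Lemma 2, each of the $d$ coordinates of each prefix sum has second moment at most $C$. Hence $D_\theta^2\le Cd$. By Theorem 1, this dihedral sampling satisfies
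$$|\langle\theta,R\rangle|\le C_1\alpha^2\tau d,\qquad\mathbb E\|x_N-y_N\|^2\le C_1\alpha^2\tau^2d,\tag{10}$$
where $C_1$ depends only on $L$ and $\bar\tau$.

*Step 2: all directions.* Let $\mathcal P$ be the set of laws of dihedral samplings that satisfy the second inequality in (10). It is a nonempty compact convex subset of a finite-dimensional simplex. The remainder $R$ is an affine function of the law, so its image $R(\mathcal P)$ is compact and convex.

Let $R^*$ be the point of least norm in this image. If $R^*\ne0$, put $\theta=R^*/\|R^*\|$. Convexity gives $\langle\theta,R\rangle\ge\|R^*\|$ for all $R\in R(\mathcal P)$. Step 1 for this $\theta$ provides a law in $\mathcal P$ with $\langle\theta,R\rangle\le C_1\alpha^2\tau d$. Thus $\|R^*\|\le C_1\alpha^2\tau d$.

Take a law in $\mathcal P$ that attains $R^*$. It is dihedral, so it has both symmetries. Lemma 1 converts the two bounds into those of the theorem. ∎

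#### Theorem 3: Samplings That Depend Only on the Data

The features have sum zero, and $\|\psi_i\|^2\le\sum_l(\lambda_l/\Lambda)^{2/3}=1$. Lemma 2 gives
$$\Big\|\sum_{j<m}c_{a_jl}\Big\|_{L^2}\le22(\Lambda/\lambda_l)^{1/3}\qquad\text{for all }m,l .$$
Since $\sum_l\lambda_l<\infty$, the expansion of $\nabla f_i-\nabla f$ can be differentiated term by term.

With $y_k$ and $\theta_k$ held fixed, the tuples in (2) depend linearly on $f_i-f$. Each therefore has the form $u_i=\sum_lc_{il}b_l$. The formulas in the first part of the proof of Lemma 3, with $\phi_l$ in place of $\tilde f_i$, give $\|b_l\|\le C\lambda_l$. By Minkowski's inequality,
$$D_\theta\le C\sum_l\lambda_l(\Lambda/\lambda_l)^{1/3}=C\Lambda\qquad\text{for every }\theta .$$
Theorem 1 and Lemma 1 finish the proof. ∎

#### Theorem 4: Lower Bounds

*The losses.* Fix an integer $n$ with $2\le n\le\min\{K,(d+1)/2\}$, and let $m=\lfloor K/n\rfloor$. Note that $nm\ge K/2$. Let $W\subset\mathbb R^n$ be the hyperplane of vectors with coordinate sum zero, and let $\mathbf e_l$ be the standard basis of $\mathbb R^n$. The list $g_1,\dots,g_K\in W$ contains each of the $n$ vectors $\mathbf e_l-\frac1n\mathbf 1$ exactly $m$ times, and its other entries are zero. Thus $\sum_ig_i=0$, and each nonzero $g_i$ has squared norm $(n-1)/n$.

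Write $x=(u,s)$, where $s\in\mathbb R$ and $u\in W+\mathrm iW$, a real space of dimension $2n-2$. The losses ignore any remaining coordinates. Put
$$v=e^{-\mathrm is}u=v'+\mathrm iv'',\qquad v',v''\in W .$$
Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$f_i(u,s)=\chi(\|u\|^2)\,\langle v',v''+g_i\rangle,\qquad x_0=0 .$$
On $\{\|u\|^2\le2\}$, the derivatives of $(u,s)\mapsto e^{-\mathrm is}u$ up to order four are bounded by absolute constants. The same holds for $v\mapsto\chi(\|v\|^2)\langle v',v''+g_i\rangle$. So the $f_i$ are bounded and satisfy (A1) and (A2) with an absolute constant $L$.

*GD on a symmetric surrogate does not move.* Coordinate permutations of $\mathbb R^n$, acting on $u$, rearrange the $f_i$. They have no common nonzero fixed vector in $W+\mathrm iW$, so $\nabla_uF(0)=0$. The isometries $(u,s)\mapsto(e^{\mathrm it}u,s+t)$ preserve every $f_i$, so $\partial_sF(0)=0$. Translations give the same conclusion for the ignored coordinates. Hence $\nabla F(0)=0$ and $z_K^F=0$.

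*SGD moves under every order.* Fix an order and put
$$S_k=\sum_{j<k}g_{a_j},\qquad V=\sum_{k<K}\|S_k\|^2,\qquad T=\alpha K .$$
We claim that the $s$-coordinate of $x_K$ satisfies
$$s_K\ge\tfrac12\alpha^3V.\tag{11}$$

First, $\langle S_k,S_{k+1}\rangle\ge0$. Indeed, $S_k$ is the projection onto $W$ of an integer vector $\nu$, so $\|S_k\|^2=\frac1n\sum_{l<l'}(\nu_l-\nu_{l'})^2$. This is either zero or at least $(n-1)/n$. In both cases,
$$\langle S_k,S_{k+1}\rangle\ge\|S_k\|\big(\|S_k\|-\|g_{a_k}\|\big)\ge0 .$$

We have $\partial_sv'=v''$ and $\partial_sv''=-v'$. While $\|v_k\|<1$, the SGD update is therefore
$$\delta_k:=s_{k+1}-s_k=\alpha\big(\|v'_k\|^2-\|v''_k\|^2-\langle g_{a_k},v''_k\rangle\big),$$
$$v_{k+1}=e^{-\mathrm i\delta_k}\big(v_k-\alpha(g_{a_k}+v''_k+\mathrm iv'_k)\big).$$
Thus $\|v_{k+1}\|\le(1+\alpha)\|v_k\|+\alpha$. By induction, $\|v_k\|\le(1+\alpha)^k-1\le2T<1$ for all $k\le K$. It follows that $|\delta_k|\le2\alpha\|v_k\|$ and
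$$v_{k+1}=v_k-\alpha(g_{a_k}+v''_k+\mathrm iv'_k)+\epsilon_k,\qquad\|\epsilon_k\|\le|\delta_k|\,\|v_{k+1}\|\le4\alpha T\|v_k\|.\tag{12}$$

For a sequence $b$, write $\|b\|_*=(\sum_{k<K}\|b_k\|^2)^{1/2}$. Summing (12) gives $\|v_k+\alpha S_k\|\le2\alpha\sum_{j<K}\|v_j\|$. By Cauchy–Schwarz, $\|v+\alpha S\|_*\le2T\|v\|_*$. Since $\|S\|_*=\sqrt V$, we get
$$\|v\|_*\le2\alpha\sqrt V,\qquad\|v'+\alpha S\|_*\le4T\alpha\sqrt V,\qquad\|v''\|_*\le4T\alpha\sqrt V.\tag{13}$$

Now sum the $\delta_k$. Summation by parts, with $S_0=S_K=0$, gives
$$s_K=\alpha\big(\|v'\|_*^2-\|v''\|_*^2\big)+\alpha\sum_{k<K}\langle S_{k+1},v''_{k+1}-v''_k\rangle .$$
By (13), the first term is at least $\alpha^3V((1-4T)^2-16T^2)=\alpha^3V(1-8T)$. By (12),
$$v''_{k+1}-v''_k=\alpha^2S_k+\big[-\alpha(v'_k+\alpha S_k)+\operatorname{Im}\epsilon_k\big].$$
By (12) and (13), the bracketed sequence has $\|\cdot\|_*$ norm at most $12T\alpha^2\sqrt V$. Since $\langle S_{k+1},S_k\rangle\ge0$, the second term of $s_K$ is at least $-12T\alpha^3V$. Hence $s_K\ge(1-20T)\alpha^3V$, which proves (11).

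It follows that $\|\mathbb Ex_K-z_K^F\|\ge\frac12\alpha^3\,\mathbb EV$ for every sampling. It remains to bound $V$.

*(a)* Take $n=\min\{K,\lfloor(d+1)/2\rfloor\}$, so that $n\ge\frac12\min\{K,d\}$. If a prefix contains $t$ nonzero vectors, each coordinate of its sum lies in $\mathbb Z-t/n$. Its squared norm is then at least $n\operatorname{dist}(t/n,\mathbb Z)^2$. Every $t\in\{0,\dots,nm-1\}$ occurs for some prefix of length less than $K$. At least a third of these values have $\operatorname{dist}(t/n,\mathbb Z)\ge\frac14$. So, for every order,
$$V\ge\frac{nm}3\cdot\frac n{16}\ge\frac{K\min\{K,d\}}{192}.$$

*(b)* Take $n=2$. Then $\frac1K\sum_i\|g_i\|^2\ge\frac14$, and summing (9) gives $\mathbb EV\ge K(K+1)/24$.

*(c)* Take $n=2$. List the $m$ copies of one nonzero vector, then the zero vector if there is one, then the $m$ copies of the other nonzero vector. Use this order or its reverse, each with probability $\frac12$. In both cases, since $m\ge K/3$,
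$$V\ge\frac12\sum_{k=1}^mk^2\ge\frac{m^3}6\ge\frac{K^3}{162}.\qquad∎$$

### A.3 Limitations

Theorem 2 uses one more derivative than (1) does. It is an existence result: its sampling depends on $x_0$, $\alpha$ and $N$, and we make no claim about the cost of finding it. Corollary 1 and Theorem 3 need neither (A2) nor knowledge of the trajectory, but Theorem 3 requires the stated expansion.

For nonconvex losses, the constants can grow exponentially with $\alpha N$. The lower bounds concern one epoch and symmetric surrogates, and we do not claim an optimal dependence on $L$ or $\bar\tau$. Finally, the results describe expectations. A single run may still fluctuate on the scale $\alpha\tau\sqrt{\min\{K,d\}}$.
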